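# Time-consistent multiobjective stochastic problems: closed ambiguity sets branch in a Brownian filtration

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the set-robust counterpart of a multiobjective stochastic problem, each objective is averaged under its own probability measure, and the ambiguity set says which measures can occur together. We ask which of these couplings are time consistent under model-by-model updating. We answer the question in a Brownian filtration, for weak\*-closed sets of vectors of probabilities equivalent to the reference measure. Such a set is time consistent exactly when it *branches*: any two objectives share one perturbation of their reference models up to a stopping time, and are unrelated afterwards. Convexity follows without being assumed. If the likelihood ratio of every two objectives is ambiguous from the outset, the set approach therefore reduces to the componentwise one.

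We then consider drifts constrained to a fixed compact convex set. These ambiguity sets are time consistent, but need not be weak\*-closed. Postponing a bounded position drives its set-valued risk exponentially fast to a Cartesian product over the groups of objectives with identical drifts. For two objectives whose drifts can differ, we find the exact rate and show that the rescaled corner tends to a hyperbola, unless the risk set is already an orthant.

**AMS subject classification:** 90C29, 91G70, 49J53, 60H30

**Keywords:** set-valued robustness, time consistency, stability under pasting, set-valued risk measures

## 1 Introduction

Let $\mathbf X=\varphi(\mathbf x,\cdot)$ be the $d$-dimensional random loss caused by a decision $\mathbf x$. Let $\mathcal Q$ be a set of vectors $\mathbb Q=(\mathbb Q_1,\dots,\mathbb Q_d)$ of probability measures. Building on Ehrgott et al. (2014), Hitaj et al. (2025) compare decisions through the sets

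$$\mathbf F_{\mathcal Q}(\mathbf X):=\{\mathbb E_{\mathbb Q}[\mathbf X]:\mathbb Q\in\mathcal Q\},\qquad \mathbb E_{\mathbb Q}[\mathbf X]:=\big(\mathbb E_{\mathbb Q_i}[X_i]\big)_{i=1}^d,\tag{1}$$

with $A$ preferred to $B$ when $A\subseteq B-\mathbb R^d_+$. They connect this problem with the set-valued risk measure that assigns to a position $\mathbf X$ the set

$$\mathbf R_{\mathcal Q}(\mathbf X):=\operatorname{cl}\operatorname{co}\mathbf F_{\mathcal Q}(-\mathbf X)-\mathbb R^d_+.\tag{2}$$

The componentwise counterpart of Mastrogiacomo et al. (2025) uses instead the vector

$$\mathbf f_{\mathcal Q}(\mathbf X):=\Big(\sup_{\mathbb Q\in\mathcal Q}\mathbb E_{\mathbb Q_i}[X_i]\Big)_{i=1}^d.\tag{3}$$

This vector depends only on the projections $\mathcal Q_i$ of $\mathcal Q$. What the set approach adds is the way in which $\mathcal Q$ couples them.

Now let information arrive over time, and update every member of $\mathcal Q$ by Bayes' rule. A loss that is certain to be preferred later should be preferred today. *Which couplings have this property?*

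For $d=1$, a closed convex set is time consistent exactly when it is stable under pasting (Epstein and Schneider (2003); Delbaen (2006)). In a Brownian filtration, this means that the drift is confined to a predictable closed convex set. Every bounded constraint of this kind gives a weakly compact convex set of densities (Beneš (1971); Chen and Epstein (2002)). One might thus expect any convex constraint on the $d$ drifts jointly to be admissible. Our first aim is to show that very few are, and to list them.

**Time consistency of the set-robust counterpart.** We work in a Brownian filtration. We keep the weak\*-closedness assumption of Hitaj et al. (2025) and require all measures to be equivalent to the reference probability. Theorem 9 shows that a time-consistent $\mathcal Q$ is determined by its projections, one of its members, and one stopping time $\sigma_{il}$ for each pair of objectives. Up to $\sigma_{il}$, the reference models of $i$ and $l$ are multiplied by the same ambiguous density. After $\sigma_{il}$, no constraint links them. The objectives thus form groups that can split and never merge.

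**Risk measures generated by drift constraints.** The second part treats the models whose drifts lie in a fixed compact convex set. This family is always time consistent, but it is weak\*-closed only when it branches. Otherwise its closed convex hull, which generates the same risk measure, is not time consistent (Corollary 12). So closedness is essential in Theorem 9, and the scalar practice of passing to the largest representing set fails for $d\ge2$. Giving up closedness has consequences too. The risk of a position can change when it is merely postponed, and Theorem 13 describes the limit. Worst-case models may also fail to exist, as Proposition 14 shows for a square integrable loss.

The closest earlier result is the scalar structure theorem of Delbaen (2006). Feinstein and Rudloff (2015) characterize time consistency of coherent risk measures with upper-set values by stability of pairs $(\mathbb Q,w)$. There the admissible measures depend on the weight $w$, whereas in (2) one set serves all weights. Cialenco and Kováčová (2024) prove dynamic programming principles for robust multiobjective control. They use one measure for all objectives and an ideal-point supremum, and leave the set approach to future work. Cascos and Molchanov (2007) and Ararat and Feinstein (2024) prove a static rigidity: under standard axioms, *vector-valued* coherent or convex risk measures act on each component separately. Set-valued measures escape that conclusion. To our knowledge, the rigidity that time consistency imposes on them has not been observed.

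Section 2 fixes the notation and proves the classification. Section 3 deals with risk measures, and Section 4 revisits the numerical example of Hitaj et al. (2025).

## 2 Time-consistent robust multiobjective problems

### 2.1 Basic notions and definitions

**Models.** Let $W$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\mathbb P)$. Let $(\mathcal F_t)_{0\le t\le T}$ be its augmented filtration, with $\mathcal F=\mathcal F_T$. Stopping times take values in $[0,T]$, and "a.e." refers to $dt\otimes\mathbb P$. Products, quotients and inequalities between vectors are componentwise. We write $\operatorname{pr}_B$ for the projection on the components in $B\subseteq\{1,\dots,d\}$.

A *model* is a vector $\mathbb Q$ of $d$ probability measures equivalent to $\mathbb P$. Its density processes have the form

$$Z^{\mathbb Q,i}_t=\exp\Big(\int_0^t\theta^{\mathbb Q,i}_s\cdot dW_s-\frac12\int_0^t|\theta^{\mathbb Q,i}_s|^2ds\Big).$$

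The *drift* $\theta^{\mathbb Q}$ is predictable, takes values in $(\mathbb R^m)^d$, and satisfies $\int_0^T|\theta^{\mathbb Q}_s|^2ds<\infty$ a.s. We identify $\mathbb Q$ with $Z^{\mathbb Q}_T\in L^1_d$. For $Z\in L^1_d$ and $\mathbf X\in L^\infty_d$, we put $Z_\tau:=\mathbb E[Z\mid\mathcal F_\tau]$ and $\langle Z,\mathbf X\rangle:=\sum_i\mathbb E[Z^iX_i]$.

Since $dZ^{\mathbb Q,i}=Z^{\mathbb Q,i}\theta^{\mathbb Q,i}\cdot dW$, the midpoint of two models has drift

$$\theta^{(\mathbb Q+\mathbb Q')/2}=D\,\theta^{\mathbb Q}+(1-D)\,\theta^{\mathbb Q'},\qquad D:=\frac{Z^{\mathbb Q}}{Z^{\mathbb Q}+Z^{\mathbb Q'}}\in(0,1)^d.\tag{4}$$

The weight $D$ can differ from one objective to another. This is the source of the rigidity.

**Assumption 1** *$\mathcal Q$ is a nonempty set of models that is weak\*-closed in $\mathrm{ba}_d(\mathbb P)=(L^\infty_d)^*$.*

By the Banach–Alaoglu theorem, this says that $\mathcal Q$ is weakly compact in $L^1_d$. In particular, $\mathcal Q$ is uniformly integrable.

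**Conditional comparison of losses.** For $\mathbf X,\mathbf Y\in L^\infty_d$ and a stopping time $\tau$, write $\mathbf X\preceq_\tau\mathbf Y$ if

$$\text{for every }\mathbb Q\in\mathcal Q\text{ there is }\mathbb Q'\in\mathcal Q\text{ with }\ \mathbb E_{\mathbb Q}[\mathbf X\mid\mathcal F_\tau]\le\mathbb E_{\mathbb Q'}[\mathbf Y\mid\mathcal F_\tau]\ \text{ a.s.}$$

For $\tau=0$ this is the u-type relation $\mathbf F_{\mathcal Q}(\mathbf X)\subseteq\mathbf F_{\mathcal Q}(\mathbf Y)-\mathbb R^d_+$.

**Definition 2** *A set $\mathcal Q$ of models is time consistent if $\mathbf X\preceq_\tau\mathbf Y$ implies $\mathbf X\preceq_\sigma\mathbf Y$, for all $\mathbf X,\mathbf Y\in L^\infty_d$ and all stopping times $\sigma\le\tau$.*

For $Z\in L^1_d$ and a model $\mathbb Q'$, the *pasting* at $\tau$ is $Z\oplus_\tau\mathbb Q':=Z_\tau Z^{\mathbb Q'}_T/Z^{\mathbb Q'}_\tau$. It satisfies

$$\langle Z\oplus_\tau\mathbb Q',\mathbf Y\rangle=\big\langle Z,\mathbb E_{\mathbb Q'}[\mathbf Y\mid\mathcal F_\tau]\big\rangle.\tag{5}$$

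The model $\mathbb Q\oplus_\tau\mathbb Q'$ has drift $\theta^{\mathbb Q}$ up to $\tau$ and $\theta^{\mathbb Q'}$ afterwards.

**Definition 3** *A set $\mathcal Q$ of models is stable if $\mathbb Q\oplus_\tau\mathbb Q'\in\mathcal Q$ for all $\mathbb Q,\mathbb Q'\in\mathcal Q$ and all stopping times $\tau$.*

**Branching sets.** We call a random closed set predictable if it is the pointwise closure of a sequence of predictable processes.

**Definition 4** *Consider a model $\bar{\mathbb Q}$ with drift $\bar\theta$, predictable closed convex sets $C^1_t,\dots,C^d_t\subseteq\mathbb R^m$ containing $0$, and stopping times with $\sigma_{ii}=T$ and $\sigma_{il}=\sigma_{li}\ge\sigma_{ij}\wedge\sigma_{jl}$. A set $\mathcal Q$ is branching if, for some such data, the following hold.*

- **(B1)** *A.e. on $\{t\le\sigma_{il}\}$, we have $C^i_t=C^l_t$, and this set is orthogonal to $\bar\theta^i_t-\bar\theta^l_t$.*
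- **(B2)** *$\mathcal Q$ consists of all models with drift $\bar\theta+c$ such that, a.e. and for all $i,l$,*
$$c^i_t\in C^i_t,\qquad c^i_t=c^l_t\ \text{ on }\{t\le\sigma_{il}\}.$$

At each time, $t\le\sigma_{il}$ is an equivalence relation between objectives. We denote the set of its classes by $\Pi_t$. This partition can only become finer as $t$ grows.

To interpret the orthogonality in (B1), let $\mathbb Q$ have drift $\bar\theta+c$ and put $L^{\mathbb Q}:=Z^{\mathbb Q}/Z^{\bar{\mathbb Q}}$. Then

$$\log L^{\mathbb Q,i}_t=\int_0^tc^i_s\cdot dW_s-\int_0^t\Big(c^i_s\cdot\bar\theta^i_s+\frac12|c^i_s|^2\Big)ds.$$

Comparing martingale and finite variation parts gives, for every stopping time $\sigma$,

$$L^{\mathbb Q,i}=L^{\mathbb Q,l}\text{ on }[0,\sigma]\iff c^i=c^l\text{ and }c^i\perp\bar\theta^i-\bar\theta^l\text{ a.e. on }[0,\sigma].\tag{6}$$

Thus all models of a branching set agree on the likelihood ratio $Z^{\mathbb Q,i}/Z^{\mathbb Q,l}$ up to $\sigma_{il}$.

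### 2.2 Characterization of time-consistent robust counterparts

We first check that all bounded branching data are compatible with closedness.

**Proposition 5** *If the data of Definition 4 satisfy* (B1)*, and $\bar\theta$ and the sets $C^i$ are uniformly bounded, then the set defined by* (B2) *satisfies Assumption 1.*

**Proof.** The set contains $\bar{\mathbb Q}$. Its densities and their reciprocals are bounded in every $L^p$ with $p<\infty$. Hence an $L^1$-convergent sequence $\mathbb Q^{(n)}$ in the set converges in $L^2$, and its limit $\mathbb Q$ is a model by Fatou's lemma. Both $Z^{\mathbb Q^{(n)}}$ and, by Itô's isometry, $Z^{\mathbb Q^{(n)}}\theta^{\mathbb Q^{(n)}}$ converge in $L^2(dt\otimes\mathbb P)$ to the corresponding processes of $\mathbb Q$. A subsequence of the drifts therefore converges a.e., so the set is norm closed.

For two of its members, (6) shows that the weights in (4) satisfy $D^i=D^l$ on $[0,\sigma_{il}]$. Their midpoint thus satisfies (B2). The set is closed, convex and uniformly integrable, hence weakly compact. ■

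The next result derives convexity from a weak form of time consistency.

**Proposition 6** *Let Assumption 1 hold. Suppose that $\mathbf X\preceq_\tau\mathbf Y$ implies $\mathbf R_{\mathcal Q}(-\mathbf X)\subseteq\mathbf R_{\mathcal Q}(-\mathbf Y)$, for all $\mathbf X,\mathbf Y\in L^\infty_d$ and all stopping times $\tau$. Then $\mathcal Q$ is convex and stable.*

**Proof.** Let $K$ be the closed convex hull of $\mathcal Q$ in $L^1_d$. It is uniformly integrable and weakly compact. Put

$$h(\mathbf X):=\max_{Z\in K}\langle Z,\mathbf X\rangle=\max_{\mathbb Q\in\mathcal Q}\langle\mathbb Q,\mathbf X\rangle.$$

This is the support function of $\mathbf R_{\mathcal Q}(-\mathbf X)$ at $(1,\dots,1)$.

*Step 1: pasting.* Take $\mathbb Q'\in\mathcal Q$ and $\mathbf Y\in L^\infty_d$, and put $\mathbf X:=\mathbb E_{\mathbb Q'}[\mathbf Y\mid\mathcal F_\tau]$. Then $\mathbf X\preceq_\tau\mathbf Y$. For $Z\in K$, (5) gives $\langle Z\oplus_\tau\mathbb Q',\mathbf Y\rangle\le h(\mathbf X)\le h(\mathbf Y)$. By separation,

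$$Z\oplus_\tau\mathbb Q'\in K\qquad(Z\in K,\ \mathbb Q'\in\mathcal Q).\tag{7}$$

It therefore suffices to prove that $\mathcal Q=K$.

*Step 2: small times.* We claim that

$$\delta(\varepsilon):=\sup_{Z\in K}\|Z_\varepsilon-1\|_1\longrightarrow0\qquad(\varepsilon\downarrow0).\tag{8}$$

Fix $i$ and let $a(t):=\inf_{Z\in K}\mathbb E\sqrt{Z^i_t}\le1$. By concavity and continuity, the infimum can be taken over $\mathcal Q$. Uniform integrability gives $a(T)>0$.

For $\mathbb Q'\in\mathcal Q$, the process

$$G_t:=\mathbb E\Big[\sqrt{Z^{\mathbb Q',i}_T}\,\Big|\,\mathcal F_t\Big]\Big/\sqrt{Z^{\mathbb Q',i}_t}$$

is continuous with values in $[0,1]$. By (7) and the Cauchy–Schwarz inequality, every $Z\in K$ satisfies

$$a(T)\le\mathbb E\Big[\sqrt{Z^i_\varepsilon}\,G_\varepsilon\Big]\le G_0\,\mathbb E\sqrt{Z^i_\varepsilon}+\|G_\varepsilon-G_0\|_2.$$

Minimize over $Z$, let $\varepsilon\downarrow0$, and then minimize over $\mathbb Q'$. We obtain $a(T)\le a(T)\liminf_{\varepsilon\downarrow0}a(\varepsilon)$, so $a(\varepsilon)\to1$. Since $\mathbb E|Z^i_\varepsilon-1|\le2\big(2-2\,\mathbb E\sqrt{Z^i_\varepsilon}\big)^{1/2}$, (8) follows.

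For $A\in\mathcal F_\varepsilon$, apply (7) with $\tau=\varepsilon 1_A+T1_{A^c}$. The $L^1$-distance between this pasting and $1_{A^c}Z+1_AZ^{\mathbb Q'}_T$ equals $\|1_A(Z_\varepsilon-Z^{\mathbb Q'}_\varepsilon)\|_1$. Hence

$$\operatorname{dist}\big(1_{A^c}Z+1_AZ^{\mathbb Q'}_T,\ K\big)\le2\delta(\varepsilon)\qquad(Z\in K,\ \mathbb Q'\in\mathcal Q).\tag{9}$$

*Step 3: convexity.* A point $Z\in K$ is *strongly exposed* by $\mathbf X$ if every sequence in $K$ along which $\langle\cdot,\mathbf X\rangle$ tends to $h(\mathbf X)$ converges to $Z$ in norm. Such a point belongs to $\mathcal Q$, because the maximum is attained in $\mathcal Q$. A weakly compact convex subset of a separable Banach space is the closed convex hull of its strongly exposed points (Lindenstrauss (1963)). So it suffices to show that $\mathcal Q$ contains every convex combination $\sum_{j=1}^N\lambda_jZ^{(j)}$ of points strongly exposed by some $\mathbf X^{(1)},\dots,\mathbf X^{(N)}$.

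For $\varepsilon>0$, choose a partition $A_1,\dots,A_N\in\mathcal F_\varepsilon$ with $\mathbb P(A_j)=\lambda_j$. Put

$$V:=\sum_j1_{A_j}Z^{(j)},\qquad\mathbf X:=\sum_j1_{A_j}\mathbf X^{(j)}.$$

Choose $U\in\mathcal Q$ with $\langle U,\mathbf X\rangle=h(\mathbf X)$, and let $U^{(j)}:=1_{A_j^c}Z^{(j)}+1_{A_j}U$. All these objects depend on $\varepsilon$. By (9), used repeatedly for $V$, the distances of $V$ and $U^{(j)}$ from $K$ tend to $0$ with $\varepsilon$. The numbers

$$b_j:=\langle U^{(j)},\mathbf X^{(j)}\rangle-h(\mathbf X^{(j)})=\big\langle1_{A_j}(U-Z^{(j)}),\mathbf X^{(j)}\big\rangle$$

therefore satisfy

$$b_j\le o(1),\qquad\sum_jb_j=h(\mathbf X)-\langle V,\mathbf X\rangle\ge-o(1).$$

Thus every $b_j\to0$. Strong exposure gives $U^{(j)}\to Z^{(j)}$ in norm, and so $\|U-V\|_1\to0$.

For each $\xi\in L^1$ we have $\mathbb E[\xi\mid\mathcal F_\varepsilon]\to\mathbb E[\xi]$ in $L^1$, and hence $\mathbb E[1_{A_j}\xi]\to\lambda_j\mathbb E[\xi]$. Consequently $V$, and with it $U$, converges weakly to $\sum_j\lambda_jZ^{(j)}$. This point lies in $\mathcal Q$ by Assumption 1. ■

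We need two lemmas. The first is the vector form of an argument of Delbaen (2006), which rests on decomposability in the sense of Hiai and Umegaki (1977). We give drifts the separable metric $\mathbb E\big[1\wedge(\int_0^T|\theta_t-\theta'_t|^2dt)^{1/2}\big]$.

**Lemma 7** *Let $\mathcal Q$ be stable and satisfy Assumption 1. Let $\mathcal N\subseteq\mathcal Q$ be a countable set whose drifts are dense among those of $\mathcal Q$. Then a model belongs to $\mathcal Q$ if and only if its drift lies a.e. in*

$$\Theta_t(\omega):=\operatorname{cl}\{\theta^{\mathbb Q}_t(\omega):\mathbb Q\in\mathcal N\}.$$

**Proof.** Necessity follows by passing to an a.e. convergent subsequence.

The set $\mathcal D$ of drifts of $\mathcal Q$ is closed. Indeed, convergence of drifts gives convergence of densities in probability, and then in $L^1_d$ by uniform integrability.

Consider the predictable sets $A$ such that $1_A\theta+1_{A^c}\theta'\in\mathcal D$ for all $\theta,\theta'\in\mathcal D$. They form an algebra, which contains the intervals $(\tau,T]$ by stability. They also form a monotone class, since $\mathcal D$ is closed. Hence every predictable set has this property.

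Now let $\theta$ be a drift with values in $\Theta$, enumerate the drifts of $\mathcal N$ as $\theta^{(n)}$, and fix $\varepsilon>0$. Let $A_n$ be the set on which $n$ is the first index with $|\theta-\theta^{(n)}|\le\varepsilon$. The process equal to $\theta^{(n)}$ on $A_n$ for $n\le N$, and to $\theta^{(1)}$ elsewhere, belongs to $\mathcal D$. By dominated convergence, its distance from $\theta$ is at most $\varepsilon\sqrt T+o(1)$ as $N\to\infty$. So $\theta\in\mathcal D$. ■

The second lemma uses the idea behind von Neumann's variant of the Stone–Weierstrass theorem (see Jewett (1963)).

**Lemma 8** *Let $C$ be a nonempty closed subset of a product of $d$ Euclidean spaces, and put*

$$\mathcal W(C):=\{D\in[0,1]^d:\ Dx+(1-D)y\in C\text{ for all }x,y\in C\}.$$

*Let $\Pi$ be a partition of $\{1,\dots,d\}$. Suppose that, whenever $i$ and $l$ lie in different blocks, some $D\in\mathcal W(C)$ has $D^i\ne D^l$. Then $C=\prod_{B\in\Pi}\operatorname{pr}_BC$.*

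**Proof.** The set $\mathcal W(C)$ is closed and contains the constant vectors $0$ and $1$. With $D,E,F$ it contains $DE+(1-D)F$, since mixing $x$ and $y$ with this weight gives

$$D\big(Ex+(1-E)y\big)+(1-D)\big(Fx+(1-F)y\big).$$

For $D\in\mathcal W(C)$, the binomial tails $P_{n,k}:=\sum_{j\ge k}\binom njD^{j}(1-D)^{n-j}$, with componentwise powers, satisfy $P_{n,k}=DP_{n-1,k-1}+(1-D)P_{n-1,k}$. By induction they belong to $\mathcal W(C)$. If $s\in(0,1)$ is not a coordinate of $D$, the law of large numbers gives $P_{n,\lceil ns\rceil}\to1_{\{D>s\}}$.

The sets $B$ with $1_B\in\mathcal W(C)$ therefore separate indices from different blocks. They form a Boolean algebra, which must then contain every block. Thus the components in any block can be exchanged between any two points of $C$. ■

**Theorem 9** *In the Brownian filtration and under Assumption 1, the following are equivalent.*

- **(a)** *$\mathcal Q$ is time consistent.*
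- **(b)** *$\mathbf X\preceq_\tau\mathbf Y$ implies $\mathbf R_{\mathcal Q}(-\mathbf X)\subseteq\mathbf R_{\mathcal Q}(-\mathbf Y)$, for all $\mathbf X,\mathbf Y\in L^\infty_d$ and all stopping times $\tau$.*
- **(c)** *$\mathcal Q$ is convex and stable.*
- **(d)** *$\mathcal Q$ is branching.*

**Proof.** Assume (d). The constraints (B2) are pointwise, so $\mathcal Q$ is stable. Let $\sigma\le\tau$ and suppose that $\mathbb E_{\mathbb Q}[\mathbf X\mid\mathcal F_\tau]\le\mathbb E_{\mathbb Q'}[\mathbf Y\mid\mathcal F_\tau]$. Conditioning under $\mathbb Q$ gives

$$\mathbb E_{\mathbb Q}[\mathbf X\mid\mathcal F_\sigma]\le\mathbb E_{\mathbb Q\oplus_\tau\mathbb Q'}[\mathbf Y\mid\mathcal F_\sigma].$$

This proves (a). Taking $\sigma=0$ shows that (a) implies (b). Proposition 6 shows that (b) implies (c).

Assume (c). Choose $\mathcal N$ as in Lemma 7, and enlarge it, keeping it countable, so that it is closed under midpoints and under pasting at rational times. Fix $\bar{\mathbb Q}\in\mathcal N$, with drift $\bar\theta$. Write $c^{\mathbb Q}:=\theta^{\mathbb Q}-\bar\theta$ and $L^{\mathbb Q}:=Z^{\mathbb Q}/Z^{\bar{\mathbb Q}}$, and define

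$$\sigma_{il}:=T\wedge\inf\{t:\ L^{\mathbb Q,i}_t\ne L^{\mathbb Q,l}_t\text{ for some }\mathbb Q\in\mathcal N\},\qquad C^i_t:=\operatorname{cl}\{c^{\mathbb Q,i}_t:\mathbb Q\in\mathcal N\}.$$

The $\sigma_{il}$ are stopping times. By continuity, $t\le\sigma_{il}$ holds exactly when $L^{\mathbb Q,i}=L^{\mathbb Q,l}$ on $[0,t]$ for all $\mathbb Q\in\mathcal N$. Hence $\sigma_{il}\ge\sigma_{ij}\wedge\sigma_{jl}$. By (6), a.e. on $\{t\le\sigma_{il}\}$,

$$c^{\mathbb Q,i}_t=c^{\mathbb Q,l}_t\perp\bar\theta^i_t-\bar\theta^l_t\qquad\text{for all }\mathbb Q\in\mathcal N.\tag{10}$$

This gives (B1).

Since $\mathcal N$ is countable, we can discard one null set outside which (4), (10) and the formulas for rational pastings hold throughout $\mathcal N$. Fix a remaining point $(t,\omega)$ with $t>0$. We claim that

$$D^{\mathbb Q}:=\frac{L^{\mathbb Q}_t}{1+L^{\mathbb Q}_t}\in\mathcal W(\Theta_t)\qquad\text{for all }\mathbb Q\in\mathcal N.\tag{11}$$

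Take $\mathbb Q',\mathbb Q''\in\mathcal N$ and a rational $s<t$. The models $\mathbb Q\oplus_s\mathbb Q'$ and $\bar{\mathbb Q}\oplus_s\mathbb Q''$ have drifts $\theta^{\mathbb Q'}_t$ and $\theta^{\mathbb Q''}_t$ at time $t$. As $s\uparrow t$, their densities at time $t$ satisfy

$$Z^{\mathbb Q}_s\,\frac{Z^{\mathbb Q'}_t}{Z^{\mathbb Q'}_s}\to Z^{\mathbb Q}_t,\qquad Z^{\bar{\mathbb Q}}_s\,\frac{Z^{\mathbb Q''}_t}{Z^{\mathbb Q''}_s}\to Z^{\bar{\mathbb Q}}_t.$$

Their midpoint is in $\mathcal N$, so its drift lies in $\Theta_t$. Passing to the limit in (4) gives

$$D^{\mathbb Q}\theta^{\mathbb Q'}_t+(1-D^{\mathbb Q})\theta^{\mathbb Q''}_t\in\Theta_t.$$

The drifts of $\mathcal N$ are dense in $\Theta_t$, so (11) follows.

With $\mathbb Q=\bar{\mathbb Q}$, (11) shows that the closed set $\Theta_t$ is midpoint convex, hence convex. Then each $C^i_t$ is convex as well.

Suppose that $t>\sigma_{il}$. There are $\mathbb Q\in\mathcal N$ and a rational $r<t$ with $L^{\mathbb Q,i}_r\ne L^{\mathbb Q,l}_r$. Replacing $\mathbb Q$ by $\mathbb Q\oplus_r\bar{\mathbb Q}$ freezes $L^{\mathbb Q}$ after $r$. The weight in (11) then has different $i$-th and $l$-th coordinates. Lemma 8 now yields

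$$\Theta_t=\prod_{B\in\Pi_t}\operatorname{pr}_B\Theta_t.$$

The factors of a nonempty closed product are closed. By (10), for any $l\in B$,

$$\operatorname{pr}_B\Theta_t=\{(\bar\theta^i_t+c)_{i\in B}:\ c\in C^l_t\}.$$

Together with Lemma 7, this is (B2). ■

**Remark 10** On a finite scenario tree, consider a closed stable set of vectors of strictly positive probabilities. Such a set is specified by a set $\mathcal K_A$ of one-step transition vectors at each node $A$. The midpoint of $\mathbb Q$ and $\mathbb Q'$ mixes their transitions at $A$ with weight $\mathbb Q(A)/(\mathbb Q(A)+\mathbb Q'(A))$. Group $i$ with $l$ at $A$ when $\mathbb Q_i(A)/\mathbb Q_l(A)$ is the same for all models. The weights are constant on these groups and separate different groups. By Lemma 8, the set is convex exactly when each $\mathcal K_A$ is convex and is a product over the groups. Within a group, an arbitrary convex coupling is thus possible for one step, after which the objectives whose likelihood ratio has become ambiguous must separate. In a Brownian filtration this exceptional step disappears.

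## 3 Link with set-valued risk measures

### 3.1 Reduction to the componentwise counterpart

Say that the likelihood ratio of $i$ and $l$ is *ambiguous from the outset* if there are $\mathbb Q,\mathbb Q'\in\mathcal Q$ with

$$\inf\big\{t:\ Z^{\mathbb Q,i}_t/Z^{\mathbb Q,l}_t\ne Z^{\mathbb Q',i}_t/Z^{\mathbb Q',l}_t\big\}=0\quad\text{a.s.}$$

**Corollary 11** *Let $\mathcal Q$ be time consistent and satisfy Assumption 1. Suppose that the likelihood ratio of every two distinct objectives is ambiguous from the outset. Then $\mathcal Q=\mathcal Q_1\times\dots\times\mathcal Q_d$ and*

$$\mathbf R_{\mathcal Q}(\mathbf X)=\mathbf f_{\mathcal Q}(-\mathbf X)-\mathbb R^d_+.$$

*For every family of bounded losses, the robust weakly efficient, efficient and strictly efficient solutions for* (1) *are the corresponding solutions for* (3)*.*

**Proof.** By Theorem 9 and (6), $\sigma_{il}=0$ for $i\ne l$, so (B2) defines a product. Its factors are weakly compact. Hence $\mathbf f_{\mathcal Q}(\mathbf X)$ is the greatest element of $\mathbf F_{\mathcal Q}(\mathbf X)$. For each of the cones $C=\operatorname{int}\mathbb R^d_+$, $\mathbb R^d_+\setminus\{0\}$ and $\mathbb R^d_+$ that define the three solution concepts, $\mathbf F_{\mathcal Q}(\mathbf X)\subseteq\mathbf F_{\mathcal Q}(\mathbf Y)-C$ is then equivalent to $\mathbf f_{\mathcal Q}(\mathbf X)\in\mathbf f_{\mathcal Q}(\mathbf Y)-C$. ■

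From now on, $\Theta\subset(\mathbb R^m)^d$ is a fixed nonempty compact set, and $\mathcal S_\Theta$ is the set of all models with drift in $\Theta$. It is stable, and so it is time consistent by the first paragraph of the proof of Theorem 9. Its densities are bounded in $L^2$, so (1) and (2) extend by continuity to $L^2_d$.

For $b\in(\mathbb R^m)^d$ we have

$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\sup_{\mathbb Q\in\mathcal S_\Theta}\sum_i\mathbb E_{\mathbb Q_i}[b^i\cdot W_\varepsilon]=\max_{\theta\in\Theta}\sum_ib^i\cdot\theta^i.\tag{12}$$

Indeed, $\mathbb E_{\mathbb Q_i}[W_\varepsilon]=\int_0^\varepsilon\mathbb E[Z^{\mathbb Q,i}_t\theta^{\mathbb Q,i}_t]dt$, and $Z^{\mathbb Q}_t\to1$ in $L^1_d$ uniformly in $\mathbb Q$ as $t\downarrow0$. So $\mathbf R_{\mathcal S_\Theta}$ determines $\operatorname{co}\Theta$.

Write $i\approx l$ if both $\theta^i-\theta^l$ and $|\theta^i|^2-|\theta^l|^2$ are constant on $\Theta$. Put $\widehat\Theta:=\prod_B\operatorname{pr}_B\operatorname{co}\Theta$, where $B$ runs over the classes of $\approx$.

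**Corollary 12**

- **(a)** *Among the time-consistent sets that satisfy Assumption 1 and contain all models with constant drift in $\Theta$, the smallest is $\mathcal S_{\widehat\Theta}$.*
- **(b)** *For convex $\Theta$, the following are equivalent:* (i) *$\Theta=\widehat\Theta$;* (ii) *$\mathcal S_\Theta$ is weak\*-closed;* (iii) *the closed convex hull of $\mathcal S_\Theta$ is time consistent.*

**Proof.** (a) Fix $\bar\theta\in\Theta$. Then $i\approx l$ says that $c^i=c^l\perp\bar\theta^i-\bar\theta^l$ for all $c\in\Theta-\bar\theta$. Hence $\mathcal S_{\widehat\Theta}$ is branching, with $\sigma_{il}=T$ for $i\approx l$ and $\sigma_{il}=0$ otherwise. By Proposition 5 and Theorem 9, it is one of the sets in question.

Any other such set is branching. Let $\Theta'_t$ be the closed convex set of drifts allowed by its condition (B2). Using a countable dense subset of $\Theta$, we get $\operatorname{co}\Theta\subseteq\Theta'_t$ a.e. On $\{t\le\sigma_{il}\}$, both $\theta^i-\theta^l$ and $|\theta^i|^2-|\theta^l|^2$ are constant on $\Theta'_t$. So $\sigma_{il}=0$ a.s. whenever $i\not\approx l$. Thus $\Theta'_t$ is a.e. a product over the classes of $\approx$, and it contains $\widehat\Theta$.

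(b) Part (a) shows that (i) implies (ii). Under (ii), Theorem 9 makes $\mathcal S_\Theta$ convex, which gives (iii). The closed convex hull of $\mathcal S_\Theta$ lies in $\mathcal S_{\widehat\Theta}$, so it satisfies Assumption 1. Under (iii) it equals $\mathcal S_{\widehat\Theta}$ by (a), and (12) gives (i). ■

### 3.2 Risk measures without closedness

Let $\Theta$ be convex, let $W$ run on $[0,\infty)$, and write $\mathbf R:=\mathbf R_{\mathcal S_\Theta}$, with any horizon long enough for the position considered. For a bounded position $\mathbf X=\psi((W_s)_{s\le1})$, define its postponement by

$$\mathbf X^{(t)}:=\psi\big((W_{t+s}-W_t)_{s\le1}\big).$$

The path before time $t$ affects neither this payoff nor the admissible drifts. For $d=1$, postponement leaves the risk unchanged.

Write $i\equiv l$ if $\theta^i=\theta^l$ for all $\theta\in\Theta$. Put $\mathbf R_\infty(\mathbf X):=\prod_B\operatorname{pr}_B\mathbf R(\mathbf X)$, where $B$ now runs over the classes of $\equiv$.

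**Theorem 13** *Let $\Theta$ be nonempty, compact and convex, and let $\mathbf X$ be $\mathcal F_1$-measurable with $|X_i|\le M$ for all $i$.*

- **(a)** *We have $\mathbf R(\mathbf X)\subseteq\mathbf R(\mathbf X^{(t)})\subseteq\mathbf R_\infty(\mathbf X)$. The Hausdorff distance between the last two sets is at most $d^2Me^{-\gamma t}$, where $\gamma>0$ depends only on $\Theta$.*
- **(b)** *The equality $\mathbf R(\mathbf X^{(t)})=\mathbf R(\mathbf X)$ holds for all bounded $\mathcal F_1$-measurable $\mathbf X$ and all $t$ if and only if $\Theta=\prod_B\operatorname{pr}_B\Theta$.*
- **(c)** *Let $d=2$ and $\kappa:=\max_{\theta\in\Theta}|\theta^1-\theta^2|>0$. Let $\mathbf f$ be the vertex of the orthant $\mathbf R_\infty(\mathbf X)$, and put $\varepsilon_t:=e^{-\kappa^2t/8}/\sqrt{2\pi\kappa^2t}$. Then, in the Hausdorff distance,*
$$\frac{\mathbf R(\mathbf X^{(t)})-\mathbf f}{\varepsilon_t}\longrightarrow\{y\in-\mathbb R^2_+:\ y_1y_2\ge\alpha^2\}\qquad(t\to\infty).$$
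*The constant $\alpha\ge0$ is given by* (15) *below. It vanishes exactly when $\mathbf R(\mathbf X)=\mathbf f-\mathbb R^2_+$.*

**Proof.** Let $g_t$ and $g_\infty$ be the support functions of $\mathbf R(\mathbf X^{(t)})$ and $\mathbf R_\infty(\mathbf X)$ on $\mathbb R^d_+$. Then $g_\infty(w)=\sum_Bg_0(1_Bw)$. The Hausdorff distance between closed convex lower sets is the uniform distance between their support functions on the unit vectors of $\mathbb R^d_+$.

We first show that

$$g_t(w)=\sup_{\mathbb Q\in\mathcal S_\Theta}\mathbb E\big[g_0(wZ^{\mathbb Q}_t)\big].\tag{13}$$

Represent a drift as a nonanticipative Borel function of the path. Once the path on $[0,t]$ is fixed, the drift on $[t,t+1]$ is an admissible drift for the shifted Brownian motion. Conditioning on $\mathcal F_t$ gives "$\le$". Conversely, choose finitely many models whose expectation vectors form an $\eta$-net of $\mathbf F_{\mathcal S_\Theta}(-\mathbf X)$. At time $t$, switch to the shifted drift of the one that maximizes the scalar product with $wZ^{\mathbb Q}_t$. Letting $\eta\downarrow0$ gives "$\ge$".

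The function $\Delta:=g_\infty-g_0$ is nonnegative by subadditivity. Densities coincide within each class, so $\mathbb E[g_\infty(wZ^{\mathbb Q}_t)]=g_\infty(w)$. Hence

$$g_\infty(w)-g_t(w)=\inf_{\mathbb Q\in\mathcal S_\Theta}\mathbb E\big[\Delta(wZ^{\mathbb Q}_t)\big].\tag{14}$$

(a) Jensen's inequality in (13) gives $g_0\le g_t$, and (14) gives $g_t\le g_\infty$. The function $g_0$ is $M$-Lipschitz for the $\ell^1$ norm, so $\Delta(z)\le2M\sum_{i\notin B}z_i$ for each class $B$. Taking the class of a largest coordinate of $z$, we get

$$\Delta(z)\le2M\sum_{i<l,\ i\not\equiv l}\sqrt{z_iz_l}.$$

A convex set is not covered by finitely many linear subspaces unless one of them contains it. So some $\theta\in\Theta$ has $\theta^i\ne\theta^l$ whenever $i\not\equiv l$. For this constant drift, $\mathbb E\sqrt{Z^i_tZ^l_t}=e^{-|\theta^i-\theta^l|^2t/8}$. The bound follows from (14).

(b) If $\Theta$ is a product over the classes, so is $\mathcal S_\Theta$, and $g_0=g_\infty$. Conversely, invariance and (a) give $g_0=g_\infty$ for all bounded $\mathbf X$, and by continuity for all square integrable $\mathbf X$. By (12), the support function of $\Theta$ is the sum of those of its projections. So $\Theta$ is their product.

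(c) Now $g_\infty$ is linear. Thus $\Delta$ is concave and positively homogeneous, with $0\le\Delta(z)\le2M\min(z_1,z_2)$. Define

$$\phi(x):=\Delta(e^{-x/2},e^{x/2}),\qquad\alpha:=\frac12\int_{\mathbb R}\phi(x)\,dx<\infty.\tag{15}$$

Clearly $\alpha=0$ exactly when $\Delta=0$.

For $\mathbb Q\in\mathcal S_\Theta$ with drift $\theta$, the process $N:=\int(\theta^2-\theta^1)\cdot(dW-\theta^1ds)$ is a $\mathbb Q_1$-martingale, and its quadratic variation satisfies $[N]_t\le v:=\kappa^2t$. By homogeneity,

$$\mathbb E\big[\Delta(wZ^{\mathbb Q}_t)\big]=\mathbb E_{\mathbb Q_1}\big[\Delta(w_1,\,w_2e^{N_t-[N]_t/2})\big].$$

The Dambis–Dubins–Schwarz theorem (Revuz and Yor (1999, Chapter V)) writes $N_t=\beta_{[N]_t}$ on an extension of the space. Here $\beta$ is a Brownian motion in a filtration for which $[N]_t$ is a stopping time. The process $\Delta(w_1,w_2e^{\beta_u-u/2})$ is a bounded supermartingale. By optional stopping, the infimum in (14) is attained by a constant drift with $|\theta^1-\theta^2|=\kappa$.

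For $w_1,w_2>0$ and $x:=\log(w_2/w_1)$, it follows that

$$\begin{aligned}g_\infty(w)-g_t(w)&=\sqrt{w_1w_2}\int_{\mathbb R}e^{y/2}\phi(x+y)\,\frac{e^{-(y+v/2)^2/(2v)}}{\sqrt{2\pi v}}\,dy\\&=\varepsilon_t\sqrt{w_1w_2}\int_{\mathbb R}\phi(x+y)\,e^{-y^2/(2v)}\,dy.\end{aligned}$$

On the axes the difference is zero. The continuous functions $(g_t-g_\infty)/\varepsilon_t$ therefore decrease to $-2\alpha\sqrt{w_1w_2}$. By Dini's theorem, the convergence is uniform on unit vectors. The limit is the support function of the stated set. ■

Formula (13) has a statistical reading. Regard the index $i$ as an unknown parameter with prior proportional to $w$. Each model is then an experiment about $i$. Waiting lets nature learn which objective is being evaluated and choose the worst case for that objective.

The same reading turns the search for a worst case into a Bayesian adaptive control problem. Such problems may have no optimal control in the strict sense (Beneš et al. (1991)). The next example transfers that known phenomenon to the present setting.

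**Proposition 14** *Let $m=1$, $d=2$ and $\Theta=\{(-s,s):|s|\le1\}$. For the square integrable loss $\mathbf X=(W_T,W_T)$, the supremum of $\langle\mathbb Q,\mathbf X\rangle$ over $\mathcal S_\Theta$ is not attained.*

**Proof.** For the drift $(-s_t,s_t)$, put $\ell:=\int s\,dW$ and $A:=[\ell]$, so that $A_t\le t$. Write $\ell_t=\beta_{A_t}$ as above, and consider the martingale $H_u:=2e^{-u/2}\sinh\beta_u$. Then $Z^2_t-Z^1_t=H_{A_t}$, and

$$\langle\mathbb Q,\mathbf X\rangle=\int_0^T\mathbb E[s_tH_{A_t}]\,dt\le\int_0^T\mathbb E|H_{A_t}|\,dt\le\int_0^T\mathbb E|H_t|\,dt.\tag{16}$$

The last integral does not depend on $s$. Take $s_t=\operatorname{sgn}\ell_{t_k}$ on the intervals $(t_k,t_{k+1}]$ of a grid, with $\operatorname{sgn}0=1$. Then $\ell$ is a Brownian motion, and by dominated convergence the left side tends to the right side as the mesh tends to $0$. So the right side is the supremum.

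Suppose that equality holds in (16). On $\{A_t<t\}$, given the past at time $A_t$, the variable $H_t$ takes both signs with positive probability. Equality in the second step thus forces $A_t=t$, and $\ell$ is a Brownian motion. Equality in the first step gives $s=\operatorname{sgn}\ell$ a.e. By Tanaka's formula, $W=\int\operatorname{sgn}\ell\,d\ell$ is adapted to the filtration of $|\ell|$. Since $\ell$ is adapted to that of $W$, the sign of $\ell_T$ is a function of the path of $|\ell|$. This contradicts the symmetry of Brownian motion. ■

We do not know whether attainment fails, for some loss, whenever a convex $\Theta$ differs from $\widehat\Theta$.

## 4 An illustrative example

Take $m=1$, $d=2$, $T=1$ and the position $\mathbf X=(W_1,W_1)$. Let $\mathbb Q^{(1)}$ and $\mathbb Q^{(2)}$ have the constant drifts $\boldsymbol\mu^1=(1,2)$ and $\boldsymbol\mu^2=(3,1)$, and let $\mathcal Q_0$ be the segment joining these two models. Then $\mathbb E_{\mathbb Q^{(j)}}[\mathbf X]=\boldsymbol\mu^j$. These are the mean vectors in Section 4 of Hitaj et al. (2025), and

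$$\mathbf R_{\mathcal Q_0}(\mathbf X)=\{-(3-2\lambda,\,1+\lambda):\lambda\in[0,1]\}-\mathbb R^2_+.$$

Compare $\mathbf X$ with the sure payoff $\mathbf u=(3/2,5/4)$. The inclusion $\mathbf R_{\mathcal Q_0}(\mathbf u)\subseteq\mathbf R_{\mathcal Q_0}(\mathbf X)$ would require both $\lambda\ge3/4$ and $\lambda\le1/4$. The reverse inclusion fails because $\boldsymbol\mu^1\not\ge\mathbf u$. In the choice between $\mathbf X$ and $\mathbf u$, both are therefore robust strictly efficient.

The difference $\theta^1-\theta^2$ takes the values $-1$ and $2$ on $\Theta=\{\boldsymbol\mu^1,\boldsymbol\mu^2\}$. By Corollary 12, every time-consistent set that contains $\mathcal Q_0$ and satisfies Assumption 1 contains all models with drift in $\widehat\Theta=[1,3]\times[1,2]$. For the smallest such set,

$$\mathbf R_{\mathcal S_{\widehat\Theta}}(\mathbf X)=(-1,-1)-\mathbb R^2_+.$$

The worst case of each objective is unchanged, but the trade-off between them has disappeared. Since $-\mathbf u$ is strictly below $(-1,-1)$ in both components, $\mathbf X$ is no longer even robust weakly efficient.

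One can instead give up closedness and let the drift move in the segment $[\boldsymbol\mu^1,\boldsymbol\mu^2]$. Then $\kappa=2$. By Theorem 13, the risk set of a bounded position postponed by $t$ lies within $O(t^{-1/2}e^{-t/2})$ of its componentwise orthant.
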